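# SMALL EXPOSURE OSCILLATIONS SUSTAIN FEATURE DIVERSITY: SHARP LIMITS FOR WEAKLY ANCHORED USER–CREATOR RECOMMENDER SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When users and creators adapt to one another, varied recommendations erode the differences that make variety possible. We study how much recommendation diversity any policy can sustain in an anchored averaging model with common weights on each side. Let $\alpha$ measure the strength of persistent interests relative to adaptation. Every $\varepsilon$-greedy schedule, and every policy whose creator exposures converge, has long-run diversity $O(\alpha)$. This barrier can be broken if each of the $N$ creators' exposure may deviate from equality by a fraction $\delta$ per round. For small $\alpha$ and $\delta$, populations containing two separated groups, and a divisibility condition on the number of users, the optimum has order $\min\{\alpha+\delta^2,\ \alpha e^{\Theta(\delta N)}\}$. The lower bound is achieved by period-two policies that give all creators exactly equal exposure over every two rounds. When $\alpha\ll\delta^2\ll1$, $N\gg\delta^{-1}\log(\delta^2/\alpha)$, and the groups approach opposite points of the unit sphere, we also determine the exact leading constant. It tends to $1/\pi^2$ as adaptation becomes slow.

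## 1 INTRODUCTION

A platform that shows a user several kinds of content also gives their creators a common audience. If the creators respond to that audience, their content becomes more alike. Lin et al. (2024) show that feedback of this kind can defeat standard methods for promoting diversity.

Anonymous (2026) studies a model in which every user and creator is also drawn toward a fixed anchor. That paper gives conditions under which an intermediate $\varepsilon$-greedy rate yields more long-run recommendation diversity (RD) than either extreme, and it proposes time-varying rates as the next step. Behind these comparisons lies a broader question: how much diversity can *any* recommendation policy sustain, and must that diversity vanish as the anchors weaken?

We first show that changing the exploration rate cannot prevent the loss. With $\alpha$ denoting anchor strength relative to adaptation, every schedule of rates has long-run RD at most $4\alpha$. Any policy under which each creator's total exposure converges has long-run RD at most $\alpha$.

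Our main result is that small oscillations in exposure can prevent it. In the model, a creator responds to the composition of its audience, while its influence on users grows with the size of that audience. The platform can let a creator learn from a slightly smaller audience and then show it to a slightly larger one. Along a chain of creators, these small gains multiply.

We determine the limits of this effect over all policies that keep each creator's exposure within a fraction $\delta$ of an equal share. Throughout, users share one set of weights and creators share another. Our upper bounds hold for all anchors. Our lower bounds require two separated groups of anchors and a divisibility condition on the number of users. For small $\alpha$ and $\delta$, the optimal diversity grows exponentially in $\delta N$ until it reaches order $\alpha+\delta^2$. For a fixed small $\delta$, order $\log(1/\alpha)$ creators are therefore necessary and sufficient to keep diversity bounded away from zero as $\alpha\to0$. For large populations with nearly antipodal groups and $\alpha\ll\delta^2\ll1$, our bounds agree in their leading constant. In that regime, feedback, memory, and longer periods give no leading-order advantage over alternating between two fixed recommendation matrices.

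## 2 RELATED WORK

The closest work is Anonymous (2026), whose dynamics we use. Its guarantees compare constant exploration rates and allow heterogeneous weights. The RD metric follows Lin et al. (2024), who prove polarization in a model without anchors. Schüepp et al. (2026) use social connections to reduce clustering, and Eilat & Rosenfeld (2023) promote diversity through creator incentives. These works do not characterize the best diversity available over all policies when both sides adapt.

Exposure fairness can be imposed on one allocation (Singh & Joachims, 2018) or amortized across a sequence (Biega et al., 2018). De Pasquale et al. (2026) argue that this distinction matters in feedback systems. In our setting, exact equality in each round and exact equality over two rounds can differ by an unbounded factor in sustainable diversity.

The dynamics are a form of anchored averaging (Friedkin & Johnsen, 1990). Our quadratic balance inequality is related to the conservation law of Chen et al. (2018) for static networks. Changing degrees are known to slow random walks and consensus exponentially (Avin et al., 2008; Olshevsky & Tsitsiklis, 2013). Saloff-Coste & Zúñiga (2010, Section 4.2) show that stability can fail for two reversible chains with nearly uniform stationary laws. Our construction uses this ratchet principle (Reimann, 2002) and resembles countercurrent multiplication (Hargitay & Kuhn, 1951). Our contribution is to determine how much diversity the principle can produce and to prove that no policy produces more.

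One upper bound combines sorted potentials (Lovász & Simonovits, 1990; Hendrickx & Tsitsiklis, 2013) with evolving sets (Morris & Peres, 2005). The trigonometric profile behind the exact constant is motivated by the problem of minimizing Fisher information on an interval (Bickel, 1981). The proofs below are self-contained.

## 3 A CO-ADAPTIVE FRAMEWORK WITH GENERAL POLICIES

There are $M$ users with states $\mathbf u_j$ and anchors $\mathbf a_j$, and $N$ creators with states $\mathbf c_i$ and anchors $\mathbf b_i$. All lie in the Euclidean unit ball of $\mathbb R^d$. In each round, a *policy* chooses fractions $p_{ij}\ge0$ with $\sum_i p_{ij}=1$ and $\sum_jp_{ij}>0$. It may use the anchors and the entire history. Write

$$e_i=\frac NM\sum_jp_{ij},\qquad \boldsymbol\mu_j=\sum_ip_{ij}\mathbf c_i,\qquad \mathbf m_i=\frac{\sum_jp_{ij}\mathbf u_j}{\sum_jp_{ij}}$$

for normalized exposure, mean recommended content, and mean audience preference. The simultaneous updates are

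$$\begin{aligned}\mathbf u_j(t+1)&=(1-\kappa-\eta)\mathbf u_j(t)+\kappa\mathbf a_j+\eta\boldsymbol\mu_j(t),\\ \mathbf c_i(t+1)&=(1-\lambda-\xi)\mathbf c_i(t)+\lambda\mathbf b_i+\xi\mathbf m_i(t).\end{aligned}\tag{1}$$

The response weights $\eta,\xi\in(0,1)$ are fixed. The anchor weights satisfy $0<\kappa\le1-\eta$ and $0<\lambda\le1-\xi$. Their relative strength is

$$\alpha=\alpha_u+\alpha_c,\qquad \alpha_u=\kappa/\eta,\qquad\alpha_c=\lambda/\xi.$$

Recommendation diversity and its long-run value are

$$\mathrm{RD}(t)=\frac1M\sum_{j,i}p_{ij}\|\mathbf c_i-\boldsymbol\mu_j\|^2,\qquad \overline{\mathrm{RD}}=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathrm{RD}(t).$$

A policy is *$\delta$-fair* if $|e_i(t)-1|\le\delta$ for every creator and round. The *diversity capacity* $\mathrm{Cap}(\delta)$ of a population is the supremum of $\overline{\mathrm{RD}}$ over $\delta$-fair policies and initial states.

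Identical anchors force consensus, so a lower bound needs some difference between them. Define the *pooled anchors*

$$\mathbf s_{ij}=(\alpha_u\mathbf a_j+\alpha_c\mathbf b_i)/\alpha.$$

For $0<\tau<1/2$ and $R>0$, call a population *$(\tau,R)$-separated* if $\tau N\ge1$ and the following holds. There are disjoint user sets $U^\pm$ with at least $\tau M$ members each, disjoint creator sets $C^\pm$ with at least $\tau N$ members each, and a unit vector $\mathbf n$ such that

$$\mathbf n^\top(\mathbf s_{ij}-\mathbf s_{i'j'})\ge2R\quad\text{for }(i,j)\in C^+\times U^+,\ (i',j')\in C^-\times U^-.$$

To divide users into groups without rounding, our constructions also assume

$$M/N\ \text{ and }\ \delta M/N\ \text{ are integers.}\tag{2}$$

## 4 EXPOSURE FAIRNESS AND RECOMMENDATION DIVERSITY

We begin with policies whose diversity is limited by the anchors. We then give the order of the capacity and its leading constant. Appendix A proves the upper bounds, and Appendix B proves the lower bounds.

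### 4.1 When anchors limit diversity

**Proposition 4.1** (Limits on steady exposure and exploration schedules). *For every population and initial state:*

*(a) If each $e_i(t)$ converges, then $\overline{\mathrm{RD}}\le\alpha$.*

*(b) If $p_{ij}(t)=(1-\varepsilon_t)\mathbf 1\{i=h_j(t)\}+\varepsilon_t/N$, with arbitrary rates $\varepsilon_t\in(0,1]$ and selected creators $h_j(t)$, then $\overline{\mathrm{RD}}\le4\alpha$.*

*(c) If $\lambda+\xi<1$, every $\delta$-fair policy has $\overline{\mathrm{RD}}\le\alpha+\delta^2/(1-\lambda-\xi)$.*

Part (a) covers the equilibria of softmax, top-$k$, and diversified ranking rules. It also covers policies that keep changing the matching while giving each creator a fixed share. Part (b) allows a schedule to outperform a constant rate on a particular population, but shows that its diversity still vanishes with $\alpha$. Part (c) leaves room for an additional term that does not depend on the anchors.

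### 4.2 When oscillating exposure sustains diversity

Call a policy a *balanced alternation* if it alternates between two fixed recommendation matrices and satisfies $e_i(t)+e_i(t+1)=2$ for all $i,t$. With the matrices fixed, each update contracts the largest distance between corresponding agent states by a factor at most $1-\min\{\kappa,\lambda\}$. All initial states therefore converge geometrically to the same orbit, of period at most two.

**Theorem 4.2** (Order of the diversity capacity). *Fix $\eta,\xi,\tau,R$. There are constants $c_1,C_1>0$ such that, whenever $\alpha\le c_1$ and $0\le\delta\le c_1$, every population satisfies*

$$\mathrm{Cap}(\delta)\le C_1\min\{\alpha+\delta^2,\ \alpha e^{C_1\delta N}\}.$$

*If the population is $(\tau,R)$-separated and (2) holds, a $\delta$-fair balanced alternation achieves, from every initial state,*

$$\overline{\mathrm{RD}}\ge c_1\min\{\alpha+\delta^2,\ \alpha e^{c_1\delta N}\}.$$

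*The constants do not depend on $M$, $N$, or $d$.*

Under these assumptions, a tolerance of order $1/N$ changes capacity by at most a constant factor. Larger tolerances amplify the anchors exponentially in $\delta N$. When $\alpha\ll\delta^2$, amplification reaches the ceiling $\delta^2$ once $N$ has order $\delta^{-1}\log(\delta^2/\alpha)$. The advantage over every policy in Proposition 4.1(a) or (b) is then at least of order $\delta^2/\alpha$.

### 4.3 The exact limit for weak anchors

Define $\theta\in(0,\pi/2)$ and $\Pi$ by

$$\cos^2\theta=\frac{\eta}{2-\xi},\qquad \Pi=(2-\xi)(\theta+\sin\theta\cos\theta).\tag{3}$$

**Theorem 4.3** (Sharp fairness–diversity frontier). *Fix $\eta,\xi,\tau,R$. Consider a sequence of populations, anchor weights, and tolerances with $\delta\to0$ and $\alpha/\delta^2\to0$.*

*(a) If the pooled anchors of each population lie in a ball of radius $R$, then*

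$$\limsup\frac{\mathrm{Cap}(\delta)}{\delta^2}\le\frac{R^2}{\Pi^2}.$$

*(b) If the populations are $(\tau,R)$-separated, (2) holds, and $\delta N/\log(\delta^2/\alpha)\to\infty$, then there are $\delta$-fair balanced alternations with*

$$\liminf\frac{\overline{\mathrm{RD}}}{\delta^2}\ge\frac{R^2}{\Pi^2}.$$

Suppose, for example, that anchors are drawn independently from a fixed distribution whose support is the unit ball, as in the synthetic populations of Anonymous (2026). Part (a) applies with $R=1$. For every $R<1$, the law of large numbers gives $(\tau,R)$-separation for some $\tau>0$ with probability tending to one. Under the remaining conditions of the theorem,

$$\mathrm{Cap}(\delta)=(1+o(1))\frac{\delta^2}{\Pi^2}\quad\text{in probability.}$$

The leading term depends on neither the anchor strength nor the dimension. As $\eta,\xi\to0$, the constant $\Pi$ tends to $\pi$.

## 5 THE LADDER POLICY

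We measure user groups in units of $M/N$ users, so a group of size one supplies one unit of exposure. Recommendations assigned to a set of creators are divided equally among them.

A ladder has two arms, labeled $+$ and $-$, with the same structure. Each arm has user *levels* $0,\dots,L$. Between levels $\ell-1$ and $\ell$ is *rung* $\ell$, which contains two cohorts of $w_\ell$ creators. In each round, one cohort is *promoted* and shown at level $\ell-1$. The other is *resting* and shown at level $\ell$. The cohorts exchange roles every round. Their total exposures are

$$A_\ell=(1+\delta)w_\ell,\qquad B_\ell=(1-\delta)w_\ell.$$

The levels supply these exposures as follows.

**Level 0** has size $A_1$. Its users give a fraction $1-\gamma$ to the promoted cohort of their own first rung and a fraction $\gamma\in(0,1/2]$ to that of the opposite arm.

**Level $\ell$, for $1\le\ell<L$,** has size $A_{\ell+1}+B_\ell$. It serves the promoted cohort of rung $\ell+1$ and the resting cohort of rung $\ell$, in one of two ways.

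- At a *mixing* level, every user sees both in the ratio $A_{\ell+1}:B_\ell$.
- At an *alternating* level, two groups, each of size $\min\{A_{\ell+1},B_\ell\}$, take turns seeing the promoted and resting cohorts. The remaining users always see the cohort whose role requires more exposure.

**Level $L$** has size $B_L+N_0$. Its users see the resting cohort of rung $L$ and a *reservoir* of $N_0$ further creators in the ratio $B_L:N_0$. In arm $\pm$, these users come from $U^\pm$ and the reservoir comes from $C^\pm$.

All other positions are filled arbitrarily. Each unused creator is shown exclusively to its own group of size one. Under (2), the construction is possible in a $(\tau,R)$-separated population whenever

$$4\sum_\ell w_\ell+2N_0\le N,\qquad N_0+w_L\le\tau N.\tag{4}$$

Each creator has exposure one or alternates between $1+\delta$ and $1-\delta$, so the policy is a $\delta$-fair balanced alternation.

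A cohort moves toward the reservoir's preferences while resting and away from them while promoted. Over a period these movements cancel, but the promoted cohort influences more users. Influence passing toward level 0 is therefore multiplied at each rung by approximately $1/q$, where

$$q=\frac{1-\delta}{1+\delta}\le e^{-2\delta}.$$

The asymptotically optimal ladder uses alternating levels near the reservoirs to transmit this influence, and mixing levels near the center to turn it into varied recommendations.

## 6 CONCLUSION

In the model studied here, steady exposure and global exploration schedules sustain diversity only in proportion to anchor strength. With two separated groups and enough creators, small exposure oscillations remove that dependence while preserving exact equality over two rounds. Theorems 4.2 and 4.3 bound this benefit over all policies and give conditions under which period two attains it.

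The results assume common weights, deterministic exposure fractions, and creator responses that do not depend on audience size. The ladder does not rank by relevance scores, and it distributes diversity unevenly among users. Uniform traffic also limits the effect: any policy with $p_{ij}\ge\varepsilon/N$ in every round has $\overline{\mathrm{RD}}\le4\alpha/\varepsilon$ (Appendix A.1). Heterogeneous responses and sampled recommendations remain open.

## A PROOFS OF THE UPPER BOUNDS

### A.1 Quadratic and diameter balances

*Proof of Proposition 4.1.* The variance identity for the convex combinations in (1) gives

$$\begin{aligned}\frac{\|\mathbf u_j(t+1)\|^2-\|\mathbf u_j\|^2}{\eta}&\le\alpha_u+\|\boldsymbol\mu_j\|^2-\|\mathbf u_j\|^2-(1-\kappa-\eta)\|\boldsymbol\mu_j-\mathbf u_j\|^2,\\ \frac{\|\mathbf c_i(t+1)\|^2-\|\mathbf c_i\|^2}{\xi}&\le\alpha_c+\|\mathbf m_i\|^2-\|\mathbf c_i\|^2-(1-\lambda-\xi)\|\mathbf m_i-\mathbf c_i\|^2.\end{aligned}$$

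The definition of RD and Jensen's inequality give

$$\frac1M\sum_j\|\boldsymbol\mu_j\|^2=\frac1N\sum_ie_i\|\mathbf c_i\|^2-\mathrm{RD},\qquad \frac1N\sum_ie_i\|\mathbf m_i\|^2\le\frac1M\sum_j\|\mathbf u_j\|^2.$$

Fix numbers $\bar e_i\ge0$ with mean one, and set

$$V=\frac1{M\eta}\sum_j\|\mathbf u_j\|^2+\frac1{N\xi}\sum_i\bar e_i\|\mathbf c_i\|^2,\qquad Y=\frac1M\sum_j\|\boldsymbol\mu_j-\mathbf u_j\|^2.$$

Combining these relations yields

$$\begin{aligned}&V(t+1)-V(t)+\mathrm{RD}+(1-\kappa-\eta)Y\\&\quad\le\alpha+\frac1N\sum_i\Big[(\bar e_i-e_i)(\|\mathbf m_i\|^2-\|\mathbf c_i\|^2)-(1-\lambda-\xi)\bar e_i\|\mathbf m_i-\mathbf c_i\|^2\Big].\end{aligned}\tag{5}$$

Since $V$ is bounded, its increments vanish in time averages. For (a), take $\bar e_i=\lim_te_i(t)$. Each bracket is then at most $|\bar e_i-e_i(t)|\to0$. For (c), take $\bar e_i=1$ and write $r=\|\mathbf m_i-\mathbf c_i\|$. Each bracket is at most $2\delta r-(1-\lambda-\xi)r^2\le\delta^2/(1-\lambda-\xi)$.

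For (b), let $d_u,d_c$ be the diameters of the user and creator states. The common uniform component gives $\|\boldsymbol\mu_j-\boldsymbol\mu_k\|\le(1-\varepsilon_t)d_c$. Hence

$$d_u(t+1)\le(1-\eta)d_u+2\kappa+\eta(1-\varepsilon_t)d_c,\qquad d_c(t+1)\le(1-\xi)d_c+2\lambda+\xi d_u.$$

The bounded quantity $d_u/\eta+d_c/\xi$ thus increases by at most $2\alpha-\varepsilon_td_c$, so the long-run average of $\varepsilon_td_c$ is at most $2\alpha$. Bounding variance by mean squared distance from the selected creator gives $\mathrm{RD}\le\varepsilon_td_c^2\le2\varepsilon_td_c$. This proves (b). □

The diameter argument applies whenever $p_{ij}\ge\varepsilon/N$. Together with $\mathrm{RD}\le2d_c$, it gives the bound $4\alpha/\varepsilon$ in Section 6.

For later use, let $G_j=\sum_ip_{ij}\|\mathbf c_i-\mathbf u_j\|^2$. Its mean over users is $\mathrm{RD}+Y$. For small $\alpha$, (5) shows that every $\delta$-fair policy satisfies

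$$\limsup_{T\to\infty}\frac1{TM}\sum_{t<T}\sum_jG_j(t)=O(\alpha+\delta^2).\tag{6}$$

### A.2 The limit imposed by the number of creators

The following lemma and Proposition 4.1(c) prove the upper bound in Theorem 4.2.

**Lemma A.1** (Amplification bound). *Let $\omega=\min\{1/2,1-\eta,1-\xi\}$. If $0<\delta\le\omega/3$, then*

$$\mathrm{Cap}(\delta)\le4\alpha\exp\big(3(1+\xi/\eta)\delta N/\omega\big).$$

*Proof.* Give each user mass $\nu_j=1/(M\eta)$ and each creator mass $\nu_i=1/(N\xi)$. The total mass is $\nu_*=1/\eta+1/\xi$. Put

$$b=3\delta/\omega\le1,\qquad\beta=bN\xi,\qquad\varphi(s)=1-e^{-\beta s}.$$

For an ordering of the agents, let $S_k$ contain agent $k$ and its predecessors. Define $\Phi(x)$ as the maximum over orderings of

$$\sum_kx_k\big[\varphi(\nu(S_k))-\varphi(\nu(S_k)-\nu_k)\big].$$

Then $\Phi$ is convex, and each coefficient of $x_k$ lies between $\beta e^{-\beta\nu_*}\nu_k$ and $\beta\nu_k$. Because $\varphi$ is concave, adjacent exchanges show that decreasing order attains the maximum. For $x\in[0,1]^{M+N}$, this gives

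$$\Phi(x)=\int_0^1\varphi(\nu\{k:x_k>s\})\,ds.\tag{7}$$

Let $P$ be the stochastic matrix describing a round of (1) with $\kappa=\lambda=0$. We claim that $\Phi(Px)\le\Phi(x)$ on this cube. Since $x=\int_0^1\mathbf 1_{\{x>s\}}\,ds$, convexity and (7) reduce the claim to $x=\mathbf 1_S$.

Write $y=P\mathbf 1_S$. Draw $U$ uniformly from $[0,1]$ and set $S'=\{k:y_k>U\}$ and $\Delta=\nu(S')-\nu(S)$. By (7), the claim is equivalent to $\mathbb E e^{-\beta\Delta}\ge1$. The definition of $P$ gives

$$\sum_{\text{users }j}\nu_j(y_j-x_j)=\frac1M\sum_{i,j}p_{ij}(x_i-x_j)=-\sum_{\text{creators }i}e_i\nu_i(y_i-x_i).$$

With $Q=\sum_{\text{creators }i}|y_i-x_i|$, fairness therefore implies $\beta\,\mathbb E\Delta\le b\delta Q$.

If $U<\omega$, no member of $S$ is removed. If $U>1-\omega$, no new member is added. In either case, $|\beta\Delta|\ge bn$, where $n$ counts the creators whose membership changes. The probability that $U$ lies in these ranges and creator $i$ changes membership is at least $\omega|y_i-x_i|$.

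The nonnegative convex function $g(s)=e^{-s}-1+s$ is increasing on $[0,\infty)$. It satisfies $g(s)\ge g(|s|)$, $g(bn)\ge ng(b)$, and $g(b)\ge b^2/3$. Consequently,

$$\mathbb Ee^{-\beta\Delta}-1=\mathbb Eg(\beta\Delta)-\beta\,\mathbb E\Delta\ge\omega Qb^2/3-b\delta Q=0.$$

This proves the claim.

Now let $x(t)$ list the agents' squared norms. Restoring an anchor moves a user's update by at most $2\kappa$ and a creator's by at most $2\lambda$, within the unit ball. Thus

$$x_j(t+1)\le(Px)_j-\eta\sum_ip_{ij}\|\mathbf c_i-\boldsymbol\mu_j\|^2+4\kappa,\qquad x_i(t+1)\le(Px)_i+4\lambda.$$

The claim and the coefficient bounds imply

$$\Phi(x(t+1))\le\Phi(x(t))+4\beta\alpha-\beta e^{-\beta\nu_*}\mathrm{RD}(t).$$

Averaging over time proves the lemma. □

### A.3 The sharp upper bound

*Proof of Theorem 4.3(a).* Translate the ball containing the pooled anchors to the origin. Fix $R'>R$ and $0<\Lambda<\Pi/R'$. Implied constants in this proof may depend on $\eta,\xi,R',\Lambda$.

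**Confinement.** For a unit vector $\mathbf n$, let $X_u=\limsup_t\max_j\mathbf n^\top\mathbf u_j(t)$, and define $X_c$ similarly. Let $a^*,b^*$ be the largest projections of the user and creator anchors. Taking upper limits in (1) gives

$$X_u-X_c\le\alpha_u(a^*-X_u),\qquad X_c-X_u\le\alpha_c(b^*-X_c).$$

These imply $|X_u-X_c|\le2\alpha$, and their sum gives $\alpha_uX_u+\alpha_cX_c\le\alpha R$. Every limit point of an agent's state therefore has norm at most $R+2\alpha$. For small $\alpha$, all states eventually remain in the ball of radius $R'$. We discard the earlier rounds.

**The potential.** Define

$$h(z)=2\max\Big\{\frac{1+z^2}{2-\xi},\ \frac{z^2}{2-\xi-\eta}\Big\},\qquad \zeta'(r)=\frac\Lambda2h(\zeta(r)),\quad\zeta(0)=0.$$

The two expressions in the maximum agree at $z=\tan\theta$, so

$$\int_0^\infty\frac{2\,dz}{h(z)}=(2-\xi)\theta+(2-\xi-\eta)\cot\theta=\Pi.\tag{8}$$

Hence $\zeta$ is finite on $[0,R']$. Let $f(\mathbf x)=F(\|\mathbf x\|)$, where $F(0)=0$ and $F'=2\zeta/\Lambda$. At radius $r$, its Hessian has radial eigenvalue $h(\zeta(r))$ and tangential eigenvalues $F'(r)/r$. All are at least $2/(2-\xi)$, so

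$$f(\mathbf x)=\frac{\|\mathbf x\|^2}{2-\xi}+f_0(\mathbf x)\quad\text{with }f_0\text{ convex.}\tag{9}$$

The function $F''$ is Lipschitz. Near zero, $F$ is a constant multiple of $\log\cos(\Lambda r/(2-\xi))$, which is smooth in $r^2$. Thus $f$ has a bounded Lipschitz Hessian on the ball. Its Taylor bounds do not depend on $d$, since every segment lies in a plane through the origin.

**A bound for each user.** Fix a user with state $\mathbf u$. Let $\mathbf v=\mathbf c_i-\mathbf u$ with probability $p_{ij}$, and put $\bar{\mathbf v}=\mathbb E\mathbf v$ and $G=G_j=\mathbb E\|\mathbf v\|^2$. Define

$$\begin{aligned}T(\mathbf v)&=\frac{f(\mathbf u+(1-\xi)\mathbf v)-f(\mathbf u+\mathbf v)}{\xi},\\ \Gamma_j&=G-\|\bar{\mathbf v}\|^2+\frac{f(\mathbf u+\eta\bar{\mathbf v})-f(\mathbf u)}\eta+\mathbb E\frac{T(\mathbf v)}{e_i}.\end{aligned}$$

Let $V_f=(M\eta)^{-1}\sum_jf(\mathbf u_j)+(N\xi)^{-1}\sum_if(\mathbf c_i)$. Apply Jensen's inequality to each creator's audience, whose weights are $Np_{ij}/(Me_i)$. The anchors contribute $O(\alpha)$ because $f$ is Lipschitz. We obtain

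$$V_f(t+1)-V_f(t)+\mathrm{RD}(t)\le\frac1M\sum_j\Gamma_j+O(\alpha).\tag{10}$$

With $\delta'=\delta/(1-\delta)$ and $\rho=\delta^{1/3}$, we will prove

$$\Gamma_j\le(\delta'/\Lambda)^2+O(\rho G).\tag{11}$$

Let $\mathbf g=\nabla f(\mathbf u)$, and let $\Gamma^0$ denote $\Gamma_j$ with every $e_i$ replaced by one. Since $T(\mathbf v)=-\mathbf g^\top\mathbf v+O(\|\mathbf v\|^2)$,

$$\Gamma_j\le\Gamma^0+\delta'\,\mathbb E|\mathbf g^\top\mathbf v|+O(\delta G).\tag{12}$$

*Case 1: $G>\rho^4$.* Use the decomposition (9). By convexity, the user term for $f_0$ is at most $\mathbb E[f_0(\mathbf u+\mathbf v)-f_0(\mathbf u)]$, and its creator term is at most the negative of this quantity. Computing the quadratic part exactly gives

$$\Gamma^0\le-\Big(1-\frac\eta{2-\xi}\Big)\|\bar{\mathbf v}\|^2\le0.$$

The remaining terms in (12) are $O(\delta\sqrt G)=O(\delta G/\rho^2)=O(\rho G)$. This proves (11) in this case.

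*Case 2: $G\le\rho^4$.* Put $\mathbf v_s=\mathbf v\mathbf 1\{\|\mathbf v\|\le\rho\}$ and $\mathsf H=\nabla^2f(\mathbf u)$. We have $\|\bar{\mathbf v}\|\le\sqrt G\le\rho^2$ and

$$\mathbb E\|\mathbf v-\mathbf v_s\|\le G/\rho\le\rho\sqrt G.$$

Expand the user term to second order. Replacing $\bar{\mathbf v}$ by $\mathbb E\mathbf v_s$ in the quadratic form costs $O(\rho G)$. Jensen's inequality for the positive part of that form then gives

$$\frac{f(\mathbf u+\eta\bar{\mathbf v})-f(\mathbf u)}\eta-\|\bar{\mathbf v}\|^2\le\mathbf g^\top\bar{\mathbf v}+\mathbb E\,\mathbf v_s^\top(\eta\mathsf H/2-I)_+\mathbf v_s+O(\rho G).$$

For $\|\mathbf v\|\le\rho$, Taylor's formula gives

$$T(\mathbf v)+\|\mathbf v\|^2=-\mathbf g^\top\mathbf v-\mathbf v^\top\big((1-\xi/2)\mathsf H-I\big)\mathbf v+O(\rho\|\mathbf v\|^2).$$

For larger $\mathbf v$, (9) and monotonicity of the slopes of $f_0$ give $T(\mathbf v)+\|\mathbf v\|^2\le-\mathbf g^\top\mathbf v$. Therefore

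$$\Gamma^0\le-\mathbb E\,\mathbf v_s^\top\mathsf Q\mathbf v_s+O(\rho G),\qquad\mathsf Q=(1-\xi/2)\mathsf H-I-(\eta\mathsf H/2-I)_+.$$

An eigenvalue $s$ of $\mathsf H$ corresponds to the eigenvalue

$$\min\{(2-\xi)s/2-1,\ (2-\xi-\eta)s/2\}$$

of $\mathsf Q$. This is nonnegative in every direction and at least $\zeta(\|\mathbf u\|)^2$ in the radial direction. Since $\mathbf g$ is radial with norm $2\zeta(\|\mathbf u\|)/\Lambda$, we have $\mathsf Q\succeq(\Lambda^2/4)\mathbf g\mathbf g^\top$. Substitution into (12) yields

$$\Gamma_j\le\mathbb E\Big[\delta'|\mathbf g^\top\mathbf v_s|-\frac{\Lambda^2}4(\mathbf g^\top\mathbf v_s)^2\Big]+O\big((\rho+\delta/\rho)G\big).$$

The bracket is at most $(\delta'/\Lambda)^2$, which proves (11).

Finally, average (10) over time and use (6) and (11):

$$\mathrm{Cap}(\delta)\le(\delta'/\Lambda)^2+O(\alpha+\delta^{7/3}).$$

Divide by $\delta^2$ and pass to the limit. Then let $\Lambda\uparrow\Pi/R'$ and $R'\downarrow R$. □

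## B PROOFS OF THE LOWER BOUNDS

### B.1 The periodic orbit of a ladder

For $1\le\ell<L$, define

$$K_\ell=\begin{cases}A_{\ell+1}B_\ell/(A_{\ell+1}+B_\ell)&\text{at a mixing level},\\ \min\{A_{\ell+1},B_\ell\}/(2-\eta)&\text{at an alternating level}.\end{cases}$$

We use widths satisfying

$$w_{\ell+1}\le2w_\ell,\qquad w_k\le2q^{-(\ell-k)/2}w_\ell\quad(k\le\ell).\tag{13}$$

For $\delta\le1/6$, neighboring widths and $K_\ell$ are then comparable up to absolute constants.

On the attracting orbit, project states and anchors in arm $\pm$ onto $\pm\mathbf n$. The *mean* of a role is the average of these projections over its occupants, both arms, and both rounds. By linearity, these means obey the averaged update equations. Let $x_\ell$ and $y_\ell$ be the means of the promoted and resting cohorts of rung $\ell$, and put $D_\ell=x_{\ell+1}-y_\ell$.

Keeping only the variance between cohorts and applying Jensen's inequality gives

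$$\overline{\mathrm{RD}}\ge\frac{8A_1}{N}\gamma(1-\gamma)x_1^2+\frac2N\sum_{\ell\text{ mixing}}K_\ell D_\ell^2.\tag{14}$$

Let $a$ and $b$ be the anchor means of the level-$L$ users and the reservoir creators. Separation implies $R_0:=(\alpha_ua+\alpha_cb)/\alpha\ge R$.

**Lemma B.1** (Transmission along a ladder). *Suppose $0<\delta\le1/6$ and (13) holds. Define*

$$\Omega=\frac1{2\gamma w_1}+\sum_{\ell<L}q^{\ell-1}\Big(\frac{1-\delta}{K_\ell}-\frac\xi{w_\ell}\Big)+q^{L-1}\Big(\frac{1-\xi}{w_L}+\frac{1-\delta}{\alpha N_0}\Big).\tag{15}$$

*Then $\Omega>0$, and there is a number $J$ such that*

$$x_1=\frac J{2\gamma w_1}+O(\alpha/\gamma),\qquad D_\ell=\frac{(1-\delta)q^{\ell-1}J}{K_\ell}+O(\alpha/\delta),\tag{16}$$

$$J\Omega=R_0+O\Big(\frac\alpha\gamma+\frac{\alpha L}\delta+\frac{w_L}{\delta N_0}\Big).\tag{17}$$

*The implied constants depend only on $\eta,\xi$.*

*Proof.* Positivity follows from $K_\ell\le B_\ell$. Put $v_\ell=(x_\ell-y_\ell)/\xi$ and $J=w_1v_1$. Let $m_\ell^+$ and $m_\ell^-$ be the audience means of the promoted and resting cohorts. Because the cohorts exchange roles, (1) gives

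$$x_\ell-m_\ell^+=v_\ell+O(\alpha),\qquad m_\ell^--y_\ell=v_\ell+O(\alpha).\tag{18}$$

At a mixing level, the user mean is $(A_{\ell+1}x_{\ell+1}+B_\ell y_\ell)/(A_{\ell+1}+B_\ell)+O(\alpha)$.

At an alternating level, let $u^+$ and $u^-$ be the means of the alternating groups currently seeing the promoted and resting cohorts. They satisfy

$$u^-=(1-\eta)u^++\eta x_{\ell+1}+O(\alpha),\qquad u^+=(1-\eta)u^-+\eta y_\ell+O(\alpha).$$

Both $x_{\ell+1}-u^+$ and $u^--y_\ell$ therefore equal $D_\ell/(2-\eta)+O(\alpha)$. The remaining users have mean within $O(\alpha)$ of the role they always see.

For either type of level, (18) now gives

$$A_{\ell+1}v_{\ell+1}=K_\ell D_\ell+O(\alpha w_\ell),\qquad B_\ell v_\ell=K_\ell D_\ell+O(\alpha w_\ell).\tag{19}$$

Hence $w_{\ell+1}v_{\ell+1}=qw_\ell v_\ell+O(\alpha w_\ell)$. By (13), $\sum_{k<\ell}q^{\ell-1-k}w_k=O(w_\ell/\delta)$, so iteration gives

$$v_\ell=q^{\ell-1}J/w_\ell+O(\alpha/\delta).\tag{20}$$

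Together with (19), this proves the formula for $D_\ell$. At level 0, the user mean is $(1-2\gamma)x_1+O(\alpha)$. Thus $v_1=2\gamma x_1+O(\alpha)$, which completes (16).

Let $u$ and $c$ be the means of the level-$L$ users and reservoir creators. Their exact equations are

$$\alpha_u(a-u)=u-\frac{B_Ly_L+N_0c}{B_L+N_0},\qquad\alpha_c(b-c)=c-u.$$

In particular, $c-u=O(\alpha)$. Multiply the equations by $B_L+N_0$ and $N_0$, respectively, and add them:

$$B_L(u-y_L)=\alpha N_0(R_0-u)+O(\alpha B_L+\alpha^2N_0).$$

Since $u-y_L=v_L+O(\alpha)$ by (18), equation (20) yields

$$R_0-u=\frac{(1-\delta)q^{L-1}J}{\alpha N_0}+O\Big(\frac{w_L}{\delta N_0}+\alpha\Big).$$

Substituting these estimates into the telescoping identity

$$R_0=x_1+\sum_{\ell<L}(D_\ell-\xi v_\ell)-\xi v_L+(u-y_L)+(R_0-u)$$

proves (17). □

### B.2 Attaining the sharp constant

*Proof of Theorem 4.3(b).* For $0\le\psi\le1$, let $S(\psi)=\min\{\sqrt{1-\psi^2},\sin\theta\}$. Direct integration gives

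$$Z:=\frac{\theta+\sin\theta\cos\theta}2=\int_0^1S(\psi)\,d\psi=\int_{\cos\theta}^1\frac{\psi^2}{S(\psi)}\,d\psi.\tag{21}$$

Write $H=\delta^2/\alpha$ and $\psi_\ell=q^{\ell/2}$. Choose

$$L=\Big\lceil\frac{\log H}\delta\Big\rceil,\qquad N_0=\Big\lfloor\frac{\tau N}2\Big\rfloor,\qquad\gamma=\frac12,$$

$$W=\frac{(1-2\tau)\delta N}{4Z},\qquad w_\ell=\lceil W\psi_\ell S(\psi_\ell)\rceil.$$

Make level $\ell$ mixing if $\psi_\ell\ge\cos\theta$ and alternating otherwise. The hypotheses give $W\to\infty$ and $L=o(N)$. Also $\psi_L\le1/H$, so $w_L\le W/H+1$.

The sequence $S(\psi_\ell)$ is nondecreasing, with successive ratios at most $\sqrt2$. This implies (13).

To evaluate sums, fix $t>0$ and set $\ell=\lceil t/\delta\rceil$ and $\psi=e^{-t}$. Then $\psi_\ell\le\psi$ and $\psi_\ell\to\psi$. Both $w_\ell/W$ and $w_{\ell+1}/W$ tend to $\psi S(\psi)$. Moreover, $w_\ell/K_\ell$ tends to $2$ when $\psi>\cos\theta$ and to $2-\eta$ when $\psi<\cos\theta$.

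Dominated convergence gives

$$4\sum_\ell w_\ell=\frac{4W}\delta(Z+o(1))+O(L)=(1-2\tau+o(1))N.$$

Thus (4) eventually holds.

Next multiply (15) by $\delta W$. The first term becomes $O(\sqrt\delta)$. The terms outside the sum at the other end become $O(\delta/H)$ and $O(Hq^L)=O(1/H)$. For the sum, use the bound $Wq^\ell/w_\ell\le e^{-t}/S(e^{-t})$, which is integrable over $t>0$. Dominated convergence and (8) give

$$\delta W\Omega\longrightarrow\int_{\cos\theta}^1\frac{2-\xi}{S(\psi)}\,d\psi+\int_0^{\cos\theta}\frac{2-\xi-\eta}{S(\psi)}\,d\psi=\Pi.$$

The error in (17) is $O\big(\alpha+(\log H)/H+1/(\delta N)\big)=o(1)$. Hence $\liminf J/(\delta W)\ge R/\Pi$.

For $\psi>\cos\theta$, equation (16) and $\alpha/\delta^2\to0$ now give

$$\liminf\frac{K_\ell}W\Big(\frac{D_\ell}\delta\Big)^2\ge\frac{2R^2}{\Pi^2}\frac{\psi^3}{S(\psi)}.$$

Apply Fatou's lemma to (14), using $2W/(\delta N)=(1-2\tau)/(2Z)$ and (21):

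$$\liminf\frac{\overline{\mathrm{RD}}}{\delta^2}\ge\frac{1-2\tau}{2Z}\cdot\frac{2R^2}{\Pi^2}\int_{\cos\theta}^1\frac{\psi^2}{S(\psi)}\,d\psi=(1-2\tau)\frac{R^2}{\Pi^2}.$$

Since $N\to\infty$, the populations are eventually $(\tau',R)$-separated for every fixed $0<\tau'<\tau$. Letting $\tau'$ decrease to zero sufficiently slowly along the sequence proves the result. □

### B.3 The remaining parameter ranges

*Proof of the lower bound in Theorem 4.2.* Constants may now depend on $\eta,\xi,\tau,R$. Put $H=\delta^2/\alpha$ and $s=\delta N$.

By Theorem 4.3(b), there are $\delta_0>0$ and $H_0,C_0>1$ such that a $\delta$-fair balanced alternation achieves

$$\overline{\mathrm{RD}}\ge\frac{R^2\delta^2}{2\Pi^2}\quad\text{whenever }\delta\le\delta_0,\ H\ge H_0,\ s\ge C_0\log H.\tag{22}$$

Otherwise, a sequence of counterexamples would contradict that theorem. Take $\delta\le\min\{\delta_0,1/6\}$ and fix a sufficiently large constant $s_0$. Equation (22) proves the required bound in its range. Two cases remain.

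*Case 1: $H<H_0$ or $s<s_0$.* It suffices to achieve diversity of order $\alpha$. Form two camps from $U^\pm$ and $C^\pm$, each with $n=\lfloor\tau N\rfloor\ge\tau N/2$ creators and a user group of size $n$. Each user gives a fraction $1-\alpha$ to its own camp and $\alpha$ to the other. Treat unused agents as in Section 5. This constant policy gives every creator exposure one.

Let $u,c$ be the signed equilibrium means of the camp users and creators, and let $a,b$ be their anchor means. Then

$$\alpha_u(a-u)=u-(1-2\alpha)c,\qquad\alpha_c(b-c)=c-(1-2\alpha)u.$$

Thus $u-c=O(\alpha)$. Adding the equations gives $(\alpha_ua+\alpha_cb)/\alpha=5c+O(\alpha)$, so $c\ge R/6$ for small $\alpha$. It follows that

$$\overline{\mathrm{RD}}\ge\frac{8n}N\alpha(1-\alpha)c^2,$$

which is at least a constant multiple of $\alpha$.

*Case 2: $s_0\le s<C_0\log H$.* Set $\sigma=\min\{1/(2C_0),1/8\}$ and use a ladder with all levels $1,\dots,L-1$ mixing and

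$$w_\ell=1,\qquad L=\lfloor N/8\rfloor,\qquad N_0=\lfloor\tau N/2\rfloor,\qquad\gamma=\alpha Ne^{\sigma s}.$$

For large $s_0$, conditions (4) and (13) hold. Since $H>e^{s/C_0}$, we also have

$$\gamma/\delta=se^{\sigma s}/H\le se^{-s/(2C_0)}\le1.$$

Using $q^{L-1}=O(e^{-s/4})$ in (15) gives

$$\Omega=O\Big(\frac1\gamma+\frac1\delta+\frac{e^{-s/4}}{\alpha N}\Big)=O(1/\gamma).$$

The error in (17) is $O(1/N+s/H+1/s)$, which is at most $R/2$ for large $s_0$. Thus $J/\gamma$ is bounded below by a positive constant that does not depend on $s_0$. Because $\alpha/\gamma\le1/N\le1/s_0$, equation (16) also bounds $x_1$ below by a positive constant once $s_0$ is large. The first term of (14) is then at least a constant multiple of $\gamma/N=\alpha e^{\sigma\delta N}$.

Choosing $c_1$ sufficiently small covers all three ranges. □
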